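\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,enumerate,amsmath,amssymb,amsthm}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mR}{\mathbb R}
\newcommand{\mH}{\mathbb H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\sF}{\mathscr F}
\newcommand{\sG}{\mathscr G}
\newcommand{\hel}{\mathfrak h}
\newcommand{\Pall}{\mathbb P^{\rm all}}
\newcommand{\Pone}{\mathbb P^{\rm one}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\allowdisplaybreaks

\title[Parameter estimation from a single particle]{Parameter estimation of McKean-Vlasov particle systems with density-dependent noise from a single particle}
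\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ interacting diffusions whose bounded, smooth, path-dependent drift contains an identifiable unknown parameter. The noise is isotropic and nondegenerate. Its intensity is a function, with nonzero derivative, of the empirical measure convolved with an analytic kernel whose Fourier transform does not vanish. Only one particle is observed, at $n$ equidistant times in a fixed interval. First, we show that the optimal rate of estimation is $\sqrt{\min(n,N)}$. Second, when $n/N$ has a finite limit, we prove local asymptotic mixed normality and construct an efficient estimator. Third, for drifts without memory in dimension one, and in any dimension under a gradient condition, we prove that this observation is asymptotically equivalent in Le Cam's sense to the continuous observation of all $N$ particles if and only if $n/N\to\infty$. We also characterize the path-dependent models for which the last statement holds. Finally, an example is worked out.
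\end{abstract}

\maketitle

\section{Introduction}

McKean-Vlasov stochastic differential equations (MVSDEs) describe a typical member of a large population of weakly interacting diffusions. They go back to McKean \cite{mckean}. Their approximation by $N$ particles is by now classical \cite{sz}, and so are the Gaussian fluctuations of order $N^{-1/2}$ around the limit \cite{hm,fm}; see \cite{pw} for a recent result.

The work on estimating their drift falls into two groups. In the first, the time interval is fixed and all particles are observed. Kasonga \cite{k} obtained the rate $\sqrt N$, and local asymptotic normality was proved in \cite{dh,npk}. Amorino et al.\ \cite{ahpp} allowed the diffusion coefficient to depend on the law, and obtained the efficient variance for the drift when every particle is sampled $n$ times with $n/N\to\infty$. Such diffusion coefficients are estimated nonparametrically in \cite{app}. In the second group, one trajectory is observed, and either the time horizon grows \cite{w,gl,pz,skp} or the noise vanishes \cite{rw}. Some such limit is needed if the diffusion coefficient does not depend on the law. Indeed, for bounded drifts and a fixed horizon, Girsanov's theorem then makes the laws of one particle under different parameters mutually contiguous.

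Liu and Qiao \cite{lq} considered maximum likelihood estimation from one long trajectory of a path-dependent MVSDE whose diffusion coefficient does depend on the law. This dependence changes the problem. The drift parameter moves the law, and the law is visible in the quadratic variation. For the models treated below, the laws of the solution under different parameters are in fact mutually singular, so the Radon-Nikodym derivative in \cite[Section 3]{lq} does not exist (Remark \ref{sing}). This raises the question of how much one trajectory reveals in a \emph{fixed} time when the population and the sampling frequency are both finite.

We address the question for the following system in $\mR^d$:
\begin{equation}\label{sys}
\dif X^i_t=b(\theta,t,X^i_{t\wedge\cdot},\mu^N_t)\dif t+\sigma(X^i_t,\mu^N_t)\dif W^i_t,\qquad \mu^N_t=\frac1N\sum_{j=1}^N\delta_{X^j_t},\quad t\in[0,1].
\end{equation}
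Here $\sigma(x,\mu)=\gamma(K*\mu(x))>0$ is scalar, and the initial values are independent with law $\mu_0$. Everything except $\theta$ is known. The data are $X^1_0,X^1_{1/n},\dots,X^1_1$, and $n=n_N\to\infty$. We assume that the coefficients are bounded and smooth, that $\gamma'\ne0$, that $K$ is analytic with nonvanishing Fourier transform, and that $\theta$ ranges over a compact convex set on which it is identifiable from the marginal laws of the limit. The precise conditions are $(\mathbf H_1)$--$(\mathbf H_3)$ below. Under them we prove the following.

\begin{enumerate}[(a)]
\item Suppose that the drift has no memory and $d=1$. Then the data are asymptotically equivalent, in Le Cam's sense, to the continuous observation of \emph{all} $N$ particles if and only if $n/N\to\infty$. The same holds for drifts without memory in any dimension if $\sigma^{-2}\partial_\theta b$ is a gradient. For a general path-dependent drift, it holds exactly when the score lies in an explicit subspace $\cM$ (Theorem \ref{equiv}).
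\item For a general path-dependent drift, if $n/(n+N)\to\rho<1$, the model is locally asymptotically mixed normal at the rate $\sqrt{nN/(n+N)}$, with information
$$
J_\rho=\big\la S,\,Q(1-\rho+\rho Q)^{-1}S\big\ra .
$$
Here $S$ is the score of one particle in the completely observed system, and $Q$ is an explicit operator that depends on the observed path (Theorem \ref{lamn}).
\item The optimal rate is always $\sqrt{\min(n,N)}$. An explicit estimator is efficient in case (b), and also when $n/N\to\infty$ and the score lies in $\cM$ (Theorem \ref{est}).
\end{enumerate}

In the setting of (a), under the sampling condition of \cite{ahpp}, one may therefore discard $N-1$ of the $N$ trajectories with no asymptotic loss of information on the drift. We know of no earlier result that gives the rate $\sqrt N$ from one particle with a fixed horizon and a fixed noise level. When $n/N\to\infty$ and the score is not in $\cM$, we determine the rate but not the efficient variance. We give no rate for the Le Cam distance.

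For $\rho=0$, the matrix $J_\rho$ has the form known for a volatility parameter of a single diffusion \cite{gj,g}. That a quadratic variation can reveal a function of a hidden signal is known in filtering \cite{ckx}. The further point here is that the observed particle is a rough probe. Its volatility measures $K*\mu_t^N$ at a single point, but that point moves irregularly enough to determine all spatial derivatives, and hence the whole fluctuation field. Other borrowed ideas are credited where they are used.

Section \ref{seclin} linearizes the particle system. Section \ref{secinf} identifies the information carried by one path, and Section \ref{seclik} expands the likelihood of the data. The estimator and the equivalence theorem are in Section \ref{secest}, and Section \ref{secex} contains an example.

The letter $C$ stands for constants that may vary from line to line and do not depend on $N$, $n$, $t$ or $\theta$. We write $O_m(\delta)$ for a random variable whose $L^m$ norm is at most $C\delta$.

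\section{The linearization of path-dependent particle systems}\label{seclin}

This section expands the empirical measure jointly in $N^{-1/2}$ and in the parameter, and computes the likelihood of the complete system.

Let $C^d=C([0,1];\mR^d)$ and $|w|^*_t=\sup_{s\le t}|w(s)|$. Fix a law $\mu_0$ with finite second moment. Let $\omega_i=(\xi_i,W^i)$, $i\ge1$, be independent, where $\xi_i=X_0^i$ has law $\mu_0$ and $W^i$ is a $d$-dimensional Brownian motion independent of $\xi_i$. We denote further independent copies by $\omega=(\xi,W),\omega',\omega''$, and integration in the last two by $\mE',\mE''$. Assume:

\begin{enumerate}
\item[$(\mathbf H_1)$] For $\theta\in\mR^p$,
$$
b(\theta,t,w,\mu)=\beta\Big(\int B(\theta,t,w_{t\wedge\cdot},y)\mu(\dif y)\Big),\qquad \sigma(x,\mu)=\gamma(K*\mu(x)).
$$
The maps $\beta:\mR^q\to\mR^d$ and $\gamma:\mR\to(0,\infty)$ are smooth, and $K\in C_b^\infty(\mR^d)$. The map $B:\mR^p\times[0,1]\times C^d\times\mR^d\to\mR^q$ is bounded and Borel, and is twice continuously Fr\'echet differentiable in $(\theta,w,y)$ with bounded derivatives.
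\end{enumerate}

The coefficients are then bounded and Lipschitz, and $\sigma$ is bounded away from zero. By Picard iteration, as in \cite[Theorem 2.1]{lq}, there are unique strong solutions of Eq.\eqref{sys} and of the MVSDE
$$
\bar X_t=\xi+\int_0^t b(\theta,s,\bar X_{s\wedge\cdot},\mu_s)\dif s+\int_0^t\sigma(\bar X_s,\mu_s)\dif W_s,\qquad \mu_s=\text{the law of }\bar X_s .
$$
Put $\bar X^i=\bar X(\omega_i)$, $\bar b(t,w)=b(\theta,t,w,\mu_t)$ and $\bar\sigma(t,x)=\sigma(x,\mu_t)$. By It\^o's formula, $\bar\sigma$ is Lipschitz in $t$. We add a superscript $\theta$ to such objects when needed. The laws $\Pall_\theta$ of $(X^1,\dots,X^N)$ on $(C^d)^N$ are mutually equivalent by Girsanov's theorem.

Let $\mH$ be the Hilbert space of centred square integrable functions of $\omega$, with inner product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$. For $\varphi\in\mH$ and $u\in\mR^p$ set
$$
G_N(\varphi)=\frac1{\sqrt N}\sum_{j=2}^N\varphi(\omega_j),\qquad
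S_u=\int_0^1\frac{\partial_\theta b(\theta,t,\bar X,\mu_t)u}{\bar\sigma(t,\bar X_t)}\cdot\dif W_t ,
$$
where $\partial_\theta$ is taken with the measure held fixed. Note that $G_N$ is independent of $\omega_1$. We write $S_u=u\cdot S$ with $S\in\mH^p$, and let $I(\theta)$ be the Gram matrix of $S$.

Next we linearize the dynamics. Put $A(\theta,t,w,y)=(B(\theta,t,w_{t\wedge\cdot},y),K(w(t)-y))$, and regard $\beta,\gamma$ as functions on $\mR^{q+1}$. Write $A_t(\omega,\omega'')=A(\theta,t,\bar X(\omega),\bar X_t(\omega''))$, and likewise for the derivatives of $A$. Let $a_t(\omega)=\mE''A_t(\omega,\omega'')$ and
$$
(\cL Y)_t(\omega)=\mE''\big[D_wA_t(\omega,\omega'')Y(\omega)+\nabla_yA_t(\omega,\omega'')Y_t(\omega'')\big].
$$
For a bounded progressive process $g$, Picard iteration gives a unique solution of
\begin{equation}\label{lin}
\dif Y_t=\nabla\beta(a_t)(\cL Y+g)_t\,\dif t+\nabla\gamma(a_t)(\cL Y+g)_t\,\dif W_t,\qquad Y_0=0.
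\end{equation}
Let $U(\omega,\omega')$ be the solution for $g_t=A_t(\omega,\omega')-a_t(\omega)$, with $\omega'$ frozen. Let $\dot X^u(\omega)$ be the solution for $g^u_t=\mE''\partial_\theta A_t(\omega,\omega'')u$. Uniqueness gives $\mE'U=0$. By the Burkholder-Davis-Gundy (BDG) and Gronwall inequalities, the following hold in every $L^m$, uniformly in $\omega'$: $|U|_1^*$ is bounded, $|\dot X^u|_1^*$ is of order $|u|$, and $\bar X$ and $U$ are $\frac12$-H\"older in $t$ and Lipschitz in $\theta$. In particular $S^\theta$ is Lipschitz in $\theta$.

For $f\in C_b^2(\mR^d)$ define $\Psi_tf\in\mH$ by
$$
\Psi_tf(\omega')=f(\bar X_t(\omega'))-\mu_t(f)+\mE''\big[\nabla f(\bar X_t(\omega''))\cdot U_t(\omega'',\omega')\big].
$$
The preceding bounds give
\begin{equation}\label{psi}
\|\Psi_tf\|\le C\|f\|_{C^1},\qquad \|\Psi^\theta_tf-\Psi^\vartheta_sf\|\le C\|f\|_{C^2}\big(|t-s|^{1/2}+|\theta-\vartheta|\big).
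\end{equation}

Parts (i) and (iii) of the next theorem are versions of the results in \cite{hm,fm} and \cite{dh}, respectively. We need path dependence and a bound on the remainder, so we give a proof.

\begin{theorem}\label{linear}
Suppose that $(\mathbf H_1)$ holds.

{\rm(i)} Let $(X^i)$ solve Eq.\eqref{sys} with the parameter $\theta+u$, where $|u|\le1$, and put $\delta=N^{-1/2}+|u|$. For $f\in C_b^2(\mR^{2d})$ and $m\ge2$,
\begin{gather}
|X^1-\bar X^1|_1^*=O_m(\delta),\qquad (\mu_t^N-\mu_t)(f(X_t^1,\cdot))=O_m(\delta),\label{poc}\\
(\mu_t^N-\mu_t)(f(X_t^1,\cdot))=N^{-1/2}G_N(\psi)+\la\psi,S_u\ra+O_2(\delta^2),\label{exp}
\end{gather}
where $\psi$ is $\Psi_t[f(x,\cdot)]$ evaluated at $x=\bar X^1_t$, and all limit objects refer to $\theta$.

{\rm(ii)} For $f\in C_b^2(\mR^d)$, $\nabla_\theta\,\mu_t^\theta(f)=\la\Psi_tf,S\ra$.

{\rm(iii)} If $\theta_N\to\theta$ and $(h_N)$ is bounded, then under $\Pall_{\theta_N}$
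\begin{equation}\label{lan}
\log\frac{\dif\Pall_{\theta_N+h_N/\sqrt N}}{\dif\Pall_{\theta_N}}=h_N\cdot G_N(S^{\theta_N})-\frac12h_N^\top I(\theta)h_N+o_\mP(1),
\end{equation}
and $G_N(S^{\theta_N})$ converges in law to $\cN(0,I(\theta))$.
\end{theorem}

\begin{proof}
{\bf Step 1.} We prove \eqref{poc}.

Set $a_t^{i,N}=N^{-1}\sum_jA(\theta+u,t,X^i,X^j_t)$, so that $\dif X^i_t=\beta(a_t^{i,N})\dif t+\gamma(a_t^{i,N})\dif W_t^i$. Given $\omega_i$, the variables $A_t(\omega_i,\omega_j)-a_t(\omega_i)$, $j\ne i$, are independent, bounded and centred. Their average is therefore $O_m(N^{-1/2})$. The BDG and Gronwall inequalities now give $|X^i-\bar X^i|_1^*=O_m(\delta)$ and $a_t^{i,N}-a_t(\omega_i)=O_m(\delta)$. The same argument applies to $f$ in place of $A$.

{\bf Step 2.} We prove \eqref{exp}, except for the identification of the term in $u$.

Set
$$
Y^i=\frac1N\sum_{l\ne i}U(\omega_i,\omega_l)+\dot X^u(\omega_i),
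$$
and let $\varrho(t)$ be the $L^2$ norm of $|X^i-\bar X^i-Y^i|_t^*$, which does not depend on $i$. By Taylor's formula and Step 1, $a_t^{i,N}-a_t(\omega_i)$ equals, up to $O_2(\delta^2+\varrho(t))$,
$$
\frac1N\sum_j\Big\{A_t(\omega_i,\omega_j)-a_t(\omega_i)+\partial_\theta A_t(\omega_i,\omega_j)u+D_wA_t(\omega_i,\omega_j)Y^i+\nabla_yA_t(\omega_i,\omega_j)Y^j_t\Big\}.
$$
Insert the definitions of $Y^i$ and $Y^j$. The terms with two equal indices contribute $O_2(1/N)$. The remaining terms that contain $U$ form the sum $N^{-2}\sum_{j,l}F_{jl}$, where
$$
F_{jl}=D_wA_t(\omega_i,\omega_j)U(\omega_i,\omega_l)+\nabla_yA_t(\omega_i,\omega_j)U_t(\omega_j,\omega_l).
$$
The difference $F_{jl}-(\cL U)_t(\omega_i,\omega_l)$ has mean zero in $\omega_j$ and in $\omega_l$ separately. Differences that belong to distinct pairs $\{j,l\}$ are thus orthogonal, and together they contribute $O_2(1/N)$. The terms linear in $u$ are independent given $\omega_i$, so they may be replaced by their conditional means at the cost $O_2(|u|N^{-1/2})$. Hence
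\begin{equation}\label{aexp}
a_t^{i,N}-a_t(\omega_i)=\frac1N\sum_{l\ne i}(\cL U+g)_t(\omega_i,\omega_l)+(\cL\dot X^u+g^u)_t(\omega_i)+O_2(\delta^2+\varrho(t)).
\end{equation}
Expand $\beta$ and $\gamma$ around $a_t(\omega_i)$ and compare with \eqref{lin}. This gives $\varrho(t)^2\le C\delta^4+C\int_0^t\varrho(s)^2\dif s$, and so $\varrho(1)\le C\delta^2$.

Now repeat the derivation of \eqref{aexp} with $f(w(t),y)$ in place of $A$. With the notation $D_t^u\phi=\mE[\nabla\phi(\bar X_t)\cdot\dot X^u_t]$, we get
\begin{align*}
\mu_t^N(f(X_t^1,\cdot))-\mu_t(f(\bar X_t^1,\cdot))={}&\mu_t(\nabla_xf(\bar X_t^1,\cdot))\cdot Y_t^1+N^{-1/2}G_N(\psi)\\
&+D_t^u[f(x,\cdot)]\big|_{x=\bar X^1_t}+O_2(\delta^2).
\end{align*}
The first term on the right is $\mu_t(f(X_t^1,\cdot)-f(\bar X_t^1,\cdot))+O_2(\delta^2)$. So \eqref{exp} holds with $D_t^u$ in place of $\la\Psi_t\,\cdot\,,S_u\ra$.

{\bf Step 3.} We prove (iii).

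Let the system have the parameter $\theta_N$ and put $u=h_N/\sqrt N$. The left side of \eqref{lan} is $\sum_i\int_0^1\Gamma^i_t\cdot\dif W^i_t-\frac12\sum_i\int_0^1|\Gamma^i_t|^2\dif t$, where, by Taylor's formula and the argument of Step 1,
$$
\Gamma_t^i=\frac{b(\theta_N+u,t,X^i,\mu_t^N)-b(\theta_N,t,X^i,\mu_t^N)}{\sigma(X_t^i,\mu_t^N)}
=\frac{\partial_\theta b(\theta_N,t,\bar X^i,\mu_t)u}{\bar\sigma(t,\bar X_t^i)}+O_2(1/N).
$$
The claim follows from the independence of the $W^i$, the law of large numbers, the central limit theorem and the continuity of $\theta\mapsto S^\theta$.

{\bf Step 4.} We identify $D^u_t$ and prove (ii).

Let $f\in C_b^2(\mR^d)$. By Step 2, under $\Pall_{\theta+h/\sqrt N}$ the statistic $\sqrt N(\mu_t^N-\mu_t)(f)$ has a Gaussian limit with mean $D_t^hf$. By the case $h=0$, \eqref{lan} and Le Cam's third lemma, this mean is $\la\Psi_tf,S_h\ra$. This proves \eqref{exp}. Taking expectations in \eqref{exp} and letting $N\to\infty$ gives $\mu_t^{\theta+u}(f)-\mu^\theta_t(f)=\la\Psi_tf,S_u\ra+O(|u|^2)$, which is (ii).
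\end{proof}

\section{The information carried by one path}\label{secinf}

This section determines which fluctuations can be seen in the volatility of one particle, and when the score is among them.

Define
\begin{gather*}
\cM=\overline{\rm span}\{\Psi_tf:\ t\in[0,1],\ f\in C_b^2(\mR^d)\}\subset\mH,\\
e_t(x)=(\log\gamma)'(K*\mu_t(x))\,\Psi_t[K(x-\cdot)]\in\cM,\qquad
Q=2d\int_0^1e_t(\bar X^1_t)\otimes e_t(\bar X^1_t)\,\dif t .
\end{gather*}
By \eqref{psi}, $e_t^\theta(x)$ is bounded, Lipschitz in $(\theta,x)$ and $\frac12$-H\"older in $t$. The operator $Q$ on $\mH$ is nonnegative, has bounded trace, and is random through $\omega_1$. Assume:

\begin{enumerate}
\item[$(\mathbf H_2)$] The derivative $\gamma'$ never vanishes, and $K(x)=\int e^{{\rm i}\zeta\cdot x}\hat K(\zeta)\dif\zeta$, where $\hat K\ne0$ a.e.\ and $\int e^{c|\zeta|}|\hat K(\zeta)|\dif\zeta<\infty$ for some $c>0$.
\end{enumerate}
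The Gaussian kernel and the kernels $(1+|x|^2)^{-a}$, $a>0$, satisfy this condition.

\begin{theorem}\label{rigid}
Suppose that $(\mathbf H_1)$--$(\mathbf H_2)$ hold and fix $\theta$. Almost surely:

{\rm(i)} $\ker Q=\cM^\perp$;

{\rm(ii)} for every $\vartheta$, if $\sigma(\bar X^1_t,\mu_t^\vartheta)=\sigma(\bar X^1_t,\mu_t^\theta)$ for all $t$, then $\mu_t^\vartheta=\mu_t^\theta$ for all $t$.
\end{theorem}

\begin{proof}
{\bf Step 1.} We show that, outside one null set, the following holds for all $F$ at once. Let $F(t,x)$ be real analytic in $x$, and let $F$ and each of its $x$-derivatives be bounded and $\frac12$-H\"older in $t$, uniformly in $x$. If $F(t,\bar X_t^1)=0$ for all $t$, then $F\equiv0$. The argument is that of true roughness \cite{fs}.

By a time change and the law of the iterated logarithm, almost surely
\begin{equation}\label{lil}
\limsup_{s\downarrow t}\frac{v\cdot(\bar X^1_s-\bar X^1_t)}{\sqrt{2(s-t)\log\log(1/(s-t))}}=\bar\sigma(t,\bar X^1_t)|v|
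\end{equation}
for all rational $t\in[0,1)$ and all rational vectors $v$. By density, \eqref{lil} then holds for all $v\in\mR^d$. Fix such a path. For rational $t$ and $s\downarrow t$,
$$
0=F(s,\bar X^1_s)-F(t,\bar X^1_t)=\nabla F(t,\bar X^1_t)\cdot(\bar X^1_s-\bar X^1_t)+O(\sqrt{s-t}).
$$
By \eqref{lil}, $\nabla F(t,\bar X^1_t)=0$ for rational $t$, and by continuity for all $t$. Each first derivative of $F$ thus satisfies the same assumptions as $F$. By induction all derivatives vanish along the path, and analyticity gives $F\equiv0$.

{\bf Step 2.} We prove (i) and (ii).

Clearly $\cM^\perp\subset\ker Q$. Conversely, let $Q\varphi=0$. Since $\gamma'\neq0$, the function
$$
F(t,x)=\la\varphi,\Psi_t[K(x-\cdot)]\ra=\int e^{{\rm i}\zeta\cdot x}\hat K(\zeta)\la\varphi,\Psi_tf_\zeta\ra\dif\zeta,\qquad f_\zeta(y)=e^{-{\rm i}\zeta\cdot y},
$$
vanishes along the path. It satisfies the assumptions of Step 1 by \eqref{psi} and $(\mathbf H_2)$. Hence $F\equiv0$, and $\la\varphi,\Psi_tf_\zeta\ra=0$ for a.e.\ $\zeta$. By Fourier inversion $\la\varphi,\Psi_tf\ra=0$ for $f\in C_c^\infty$, and by dominated convergence for $f\in C_b^2$. This proves (i). For (ii), argue in the same way with $F(t,x)=K*(\mu_t^\vartheta-\mu_t^\theta)(x)$.
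\end{proof}

\begin{remark}\label{sing}\rm
The quadratic variation of a path determines its diffusion coefficient. So by (ii), under $(\mathbf H_1)$--$(\mathbf H_2)$, the laws of $\bar X^\theta$ and $\bar X^\vartheta$ on $C^d$ are mutually singular whenever the flows $\mu^\theta$ and $\mu^\vartheta$ differ.
\end{remark}

We write $S\in\cM$ if all components of $S$ belong to $\cM$. We say that the drift has \emph{no memory} if $B(\theta,t,w,y)=B_0(\theta,w(t),y)$ with $B_0(\theta,\cdot,\cdot)\in C_b^\infty$. Let $\mathcal T_\tau$ be the class of functions $\phi$ on $[0,\tau]\times\mR^d$ such that $\phi$, $\partial_t\phi$ and all their $x$-derivatives are bounded and continuous. Let $\cG$ be the closed span of the fields $1_{[0,\tau]}\nabla\phi$, with $\tau\le1$ and $\phi\in\mathcal T_\tau$, in $L^2(\bar\sigma^2\mu_t(\dif x)\dif t;\mR^d)$.

\begin{theorem}\label{grad}
Suppose that $(\mathbf H_1)$ holds and that the drift has no memory. Put $v_h(t,x)=\bar\sigma(t,x)^{-2}\partial_\theta b(\theta,t,x,\mu_t)h$. Then $S_h\in\cM$ if and only if $v_h\in\cG$. In particular, $S\in\cM$ if every $v_h(t,\cdot)$ is a gradient, which is always the case when $d=1$.
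\end{theorem}

\begin{proof}
The map $\mathfrak m(v)=\int_0^1(\bar\sigma v)(t,\bar X_t)\cdot\dif W_t$ is an isometry into $\mH$, and $S_h=\mathfrak m(v_h)$. For the equivalence it suffices to show that $\mathfrak m(\cG)\subset\cM$ and $\mathfrak m(\cG^\perp)\subset\cM^\perp$.

Now $A=A(x,y)$. Put $a(t,x)=\mu_t(A(x,\cdot))$ and $L_t=\bar b\cdot\nabla+\frac12\bar\sigma^2\Delta$. For $\phi\in\mathcal T_\tau$ set
$$
\pi_t=\nabla\phi_t^\top\nabla\beta(a)+\bar\sigma\,\Delta\phi_t\,\nabla\gamma(a),\qquad \phi_t^\sharp(y)=\int\pi_t(x)A(x,y)\mu_t(\dif x).
$$
We have
$$
\nabla(L_t\phi)\cdot U=(L_t\nabla\phi)\cdot U+\pi_t\nabla_xa\,U,\qquad
(\cL U+g)_t=\big(\nabla_xa\,U_t+\Psi_t[A(x,\cdot)](\omega')\big)\big|_{x=\bar X_t}.
$$
So It\^o's formula, integrated in $\omega$ with $\omega'$ frozen, gives
$$
\frac{\dif}{\dif t}\mE[\nabla\phi_t(\bar X_t)\cdot U_t]=\mE[\nabla(\partial_t\phi+L_t\phi)(\bar X_t)\cdot U_t]+\Psi_t\phi_t^\sharp(\omega').
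$$
Adding It\^o's formula for $\phi_t(\bar X_t(\omega'))-\mu_t(\phi_t)$, we obtain the following identity in $\mH$:
\begin{equation}\label{ito}
\Psi_\tau\phi_\tau=\Psi_0\phi_0+\int_0^\tau\Psi_t(\partial_t\phi+L_t\phi+\phi_t^\sharp)\dif t+\mathfrak m(1_{[0,\tau]}\nabla\phi).
\end{equation}
Hence $\mathfrak m(\cG)\subset\cM$.

Next let $v\in\cG^\perp$ and put
$$
\lambda(t)=\sup\{|\la\mathfrak m(v),\Psi_tf\ra|:\ f\in C_b^\infty,\ \|f\|_{C^2}\le1\}.
$$
For such an $f$, let $\phi\in\mathcal T_\tau$ solve the backward Kolmogorov equation $\partial_t\phi+L_t\phi=0$, $\phi_\tau=f$. Then $\|\phi_t\|_{C^2}\le C$, and so $\|\phi^\sharp_t\|_{C^2}\le C$. The variable $\mathfrak m(v)$ is orthogonal to the first and the last term on the right of \eqref{ito}. Therefore $\lambda(\tau)\le C\int_0^\tau\lambda(t)\dif t$, so $\lambda=0$. By dominated convergence, $\mathfrak m(v)\in\cM^\perp$.

Finally, suppose that $v_h=\nabla\phi$, with $\phi(t,0)=0$. The field $v_h$ is bounded and continuous, so $\phi$ has linear growth. Cutting off and mollifying $\phi$ gives functions in $\mathcal T_1$ whose gradients converge to $v_h$ boundedly and pointwise. Thus $v_h\in\cG$.
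\end{proof}

\section{The likelihood of one discretely observed particle}\label{seclik}

This section proves local asymptotic mixed normality. The observed sequence is not Markov, so we first prepare two estimates that do not use transition densities.

Write $\hel^2(P,P')=1-\int\sqrt{\dif P\,\dif P'}$ and $\|P-P'\|_{\rm TV}=\sup_E|P(E)-P'(E)|$. Then $\hel$ is a metric, $\hel^2$ is convex and bounded by the relative entropy, and $\hel^2\le\|\cdot\|_{\rm TV}\le\sqrt2\,\hel$. The first lemma combines the drift construction of \cite{emz} with the freezing argument of \cite{fp}.

\begin{lemma}\label{onestep}
Let $W$ be a $d$-dimensional $(\sF_s)$-Brownian motion and let $\Xi=\int_0^1M_s\dif W_s+\int_0^1c_s\dif s$, where $M$ and $c$ are progressive. Suppose that for some $\eta\in(0,\frac12]$ and all $s,s'\in[0,1]$,
$$
|M_s^{-1}|\le C_0,\qquad \mE|M_s-M_{s'}|^2\le C_0|s-s'|,\qquad \mE|M_s-{\rm Id}|^2+\mE|c_s|^2\le\eta^2 .
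$$
If $\nu$ is the conditional law of $\Xi$ given $\sF_0$, then $\mE\,\hel^2(\nu,\cN(0,{\rm Id}))\le C\eta^2\log(1/\eta)$, where $C$ depends only on $C_0$ and $d$.
\end{lemma}

\begin{proof}
Write $\cN_\tau=\cN(0,\tau\,{\rm Id})$ and let $\tau\in(0,\frac12]$. Extend $W$ independently to $[0,1+\tau]$ and set
$$
u_t=\int_0^{t\wedge1}\frac{(M_s-{\rm Id})\dif W_s+c_s\dif s}{1+\tau-s}.
$$
By the stochastic Fubini theorem, $\Xi+W_{1+\tau}-W_1=W_{1+\tau}+\int_0^{1+\tau}u_t\dif t$. Moreover
$$
\mE\int_0^{1+\tau}|u_t|^2\dif t\le2\eta^2\int_0^1\frac{\dif s}{1+\tau-s}+2\eta^2\int_0^{1+\tau}\log^2\frac{1+\tau}{1+\tau-t}\,\dif t\le C\eta^2\log\frac1\tau .
$$
For a progressive $u$, the relative entropy of the law of $W+\int_0^\cdot u_t\dif t$ with respect to the Wiener measure is at most $\frac12\mE\int|u_t|^2\dif t$ \cite[Proposition 1]{le}. Applying this conditionally on $\sF_0$, we get
\begin{equation}\label{sm}
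\mE\,\hel^2(\nu*\cN_\tau,\cN_{1+\tau})\le C\eta^2\log(1/\tau).
\end{equation}

It remains to remove the smoothing. For $a\in(0,1)$ let
$$
\Xi_a=\int_0^{1-a}(M_s\dif W_s+c_s\dif s)+M_{1-a}(W_1-W_{1-a}),
$$
and let $\nu_a$ be its conditional law. Since $\mE|\Xi-\Xi_a|\le Ca$, we have $\mE\|(\nu-\nu_a)*\cN_\tau\|_{\rm TV}\le Ca\tau^{-1/2}$. Since $\nu_a$ is a mixture of Gaussian laws with covariance at least $aC_0^{-2}\,{\rm Id}$, we have $\|\nu_a*(\cN_\tau-\cN_{\tau/2})\|_{\rm TV}\le C\tau/a$. The choice $a=\tau^{3/4}$ gives $\mE\|\nu*(\cN_\tau-\cN_{\tau/2})\|_{\rm TV}\le C\tau^{1/4}$. Sum this bound over $\tau,\tau/2,\tau/4,\dots$, and use that $\nu*\cN_{2^{-j}\tau}\to\nu$ weakly. It follows that $\mE\|\nu*\cN_\tau-\nu\|_{\rm TV}\le C\tau^{1/4}$. Finally $\hel^2(\cN_{1+\tau},\cN_1)\le C\tau$. Combine these bounds with \eqref{sm} for $\tau=\eta^8$.
\end{proof}

The second lemma is a discrete form of an inequality in \cite{kls}.

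\begin{lemma}\label{chain}
Let $P,P'$ be laws of $(y_0,\dots,y_n)$ on a product of Polish spaces, with the same first marginal. Let $\hel_k(y_0,\dots,y_k)$ be the distance $\hel$ between their kernels for $y_{k+1}$. Then for $\epsilon\in(0,1)$,
$$
\|P-P'\|_{\rm TV}\le2\sqrt{2\epsilon}+P\Big(\sum_k\hel_k^2>\epsilon\Big).
$$
\end{lemma}

\begin{proof}
Let $P''$ use the kernel of $P'$ at step $k$ if $\sum_{j\le k}\hel_j^2\le\epsilon$, and the kernel of $P$ otherwise. Along every path, the squared distances between the kernels of $P$ and $P''$ sum to at most $\epsilon$. Backward induction with $(1-x)(1-y)\ge1-x-y$ gives $\hel^2(P,P'')\le\epsilon$. The laws $P'$ and $P''$ agree on $E=\{\sum_k\hel_k^2\le\epsilon\}$. Hence $\|P'-P''\|_{\rm TV}\le P''(E^c)\le P(E^c)+\sqrt{2\epsilon}$, and the lemma follows.
\end{proof}

From now on $n=n_N\to\infty$. Put $t_k=k/n$ and $x_k=X^1_{t_k}$, and let $\Pone_\theta$ be the law of $\mathbf x=(x_0,\dots,x_n)$. Set
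$$
r_N^2=\frac{nN}{n+N},\qquad \rho_N=\frac n{n+N}.
$$

We define normalized increments. For $|\ell|\le\sup|\nabla_x\log\sigma|$ let
$$
\Phi_\ell(y)=y+\chi(y)\big(\tfrac12|y|^2\ell-(\ell\cdot y)y\big).
$$
Here $\chi$ is a smooth cut-off equal to $1$ near $0$, rescaled so that $D\Phi_\ell-{\rm Id}$ has operator norm at most $\frac12$. Then $\Phi_\ell$ is a diffeomorphism of $\mR^d$. It plays the role of normal coordinates and removes the skewness caused by the dependence of $\sigma$ on $x$. Put
$$
\sigma_k=\bar\sigma(t_k,x_k),\qquad \ell_k=\nabla\log\bar\sigma(t_k,x_k),\qquad e_k=e_{t_k}(x_k).
$$
Let $\hat x^k$ be the polygonal interpolation of $x_0,\dots,x_k$, kept constant after $t_k$, and define
$$
z_k=\frac{\sqrt n}{\sigma_k}\Big\{\Phi_{\ell_k}(x_{k+1}-x_k)-\int_{t_k}^{t_{k+1}}\bar b(t,\hat x^k)\dif t-\frac{d-2}{2n}\sigma_k^2\ell_k\Big\},\qquad 0\le k<n.
$$
Given $x_0,\dots,x_k$, the map $x_{k+1}\mapsto z_k$ is a bijection.

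Suppose that $\rho_N\to\rho\in[0,1]$. With $\alpha_N=(N/n+1/N)^{1/8}$, set
\begin{gather*}
V_N=\frac1n\sum_k(|z_k|^2-d)e_k,\qquad Q_N=\frac{2d}n\sum_ke_k\otimes e_k,\\
T_N=\begin{cases}1-\rho_N+\rho_NQ_N,&\rho<1,\\ \alpha_N+Q_N,&\rho=1,\end{cases}\\
Z_N(\theta)=r_N\la S,T_N^{-1}V_N\ra,\qquad J_N(\theta)=\la S,Q_NT_N^{-1}S\ra .
\end{gather*}
The vector $Z_N$ and the $p\times p$ matrix $J_N$ involve $\mH$ only through the numbers $\la e_k,e_l\ra$ and $\la e_k,S\ra=\nabla_\theta\log\sigma(x_k,\mu^\theta_{t_k})$. Finally put
$$
J_\rho(\theta)=\la S,Q(1-\rho+\rho Q)^{-1}S\ra\quad\text{for }\rho<1,\qquad J_1(\theta)=I(\theta).
$$

\begin{theorem}\label{lamn}{\rm(Local asymptotic mixed normality)}
Suppose that $(\mathbf H_1)$ holds. Let $\rho_N\to\rho$ and $\theta_N\to\theta$, and let $(h_N)$ be bounded. If $\rho=1$, suppose also that $(\mathbf H_2)$ holds and that $S^\theta\in\cM^\theta$. Then $\Pone_{\theta_N+h_N/r_N}$ and $\Pone_{\theta_N}$ are mutually contiguous, and under the latter
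\begin{gather}
\log\frac{\dif\Pone_{\theta_N+h_N/r_N}}{\dif\Pone_{\theta_N}}=h_N\cdot Z_N(\theta_N)-\frac12h_N^\top J_N(\theta_N)h_N+o_\mP(1),\label{quad}\\
\big(Z_N(\theta_N),J_N(\theta_N)\big)\Longrightarrow\big(J_\rho(\theta)^{1/2}\zeta,\,J_\rho(\theta)\big),\label{mn}
\end{gather}
where $\zeta$ is standard Gaussian and independent of $J_\rho(\theta)$. If $\rho=1$, the complete likelihood ratio $\Lambda_N=\dif\Pall_{\theta_N+h_N/r_N}/\dif\Pall_{\theta_N}$ also satisfies
\begin{equation}\label{suff}
\mE_{\theta_N}\big|\Lambda_N-\mE_{\theta_N}[\Lambda_N\mid\mathbf x]\big|\to0 .
\end{equation}
\end{theorem}

\begin{proof}
All limit objects refer to $\theta_N$ unless marked otherwise. Let the system have the parameter $\theta_N+u$, where $u=O(1/r_N)$, and put $\delta=N^{-1/2}+|u|$.

{\bf Step 1.} We represent $z_k$ as a stochastic integral.

Put $\sigma_t^N=\sigma(X_t^1,\mu_t^N)$, $\varepsilon_t=\log(\sigma_t^N/\bar\sigma(t,X^1_t))$ and $\bar e_t=e_t(\bar X_t^1)$. We write $\varepsilon_k,\bar e_k$ for their values at $t_k$. The process $\varepsilon$ is bounded. By \eqref{poc}, \eqref{exp} and Taylor's formula,
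\begin{equation}\label{eps}
\varepsilon_t=O_m(\delta),\qquad \varepsilon_t=N^{-1/2}G_N(\bar e_t)+\la\bar e_t,S_u\ra+O_2(\delta^2).
\end{equation}
For $t\in[t_k,t_{k+1}]$ we have $\mE\|\bar e_t-\bar e_k\|^2\le C/n$. Since $\bar e$ is independent of $G_N$, it follows that
\begin{equation}\label{epsinc}
\varepsilon_t-\varepsilon_k=O_2(\delta n^{-1/2}+\delta^2).
\end{equation}

On this interval write $y_t=X_t^1-x_k$, $\Phi=\Phi_{\ell_k}$ and $\Omega(y)=\ell_ky^\top-y\ell_k^\top$. Near $y=0$,
$$
D\Phi(y)=(1-\ell_k\cdot y)\,{\rm Id}+\Omega(y),\qquad \Delta\Phi(y)=(d-2)\ell_k .
$$
The matrix $\Omega(y)$ is antisymmetric, so $\dif W'_t=\exp(\Omega(y_t))\dif W_t^1$ defines a Brownian motion. By It\^o's formula,
\begin{equation}\label{zk}
z_k=\sqrt n\int_{t_k}^{t_{k+1}}(M_t\dif W'_t+c_t\dif t),\qquad M_t=\frac{\sigma_t^N}{\sigma_k}D\Phi(y_t)\exp(-\Omega(y_t)),
\end{equation}
where
$$
\sigma_kc_t=D\Phi(y_t)\,b(\theta_N+u,t,X^1,\mu_t^N)-\bar b(t,\hat x^k)+\tfrac12(\sigma_t^N)^2\Delta\Phi(y_t)-\tfrac12(d-2)\sigma_k^2\ell_k .
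$$
The processes $M$, $M^{-1}$ and $c$ are bounded, $M_{t_k}=e^{\varepsilon_k}{\rm Id}$, and $M_t-M_s=O_m(|t-s|^{1/2})$. We have $\bar\sigma(t,X^1_t)/\sigma_k=1+\ell_k\cdot y_t+O(|y_t|^2+1/n)$, so the terms of first order in $y_t$ cancel in $M_t$. Kolmogorov's criterion gives $|X^1-\hat x^k|_t^*=O_2(n^{-1/3})$. Hence
\begin{equation}\label{Mc}
M_t=e^{\varepsilon_t}\,{\rm Id}+O_2(1/n),\qquad c_t=O_2(\delta+n^{-1/3}).
\end{equation}

In Steps 2--4 we assume that $\rho<1$. Then $n\le CN$ and $\delta\le Cn^{-1/2}$.

{\bf Step 2.} We approximate the data in total variation by a conditionally Gaussian sequence.

Let $G$ be an isonormal Gaussian process on $\mH$. The coordinates of $G_N$ in an orthonormal basis converge in law to those of $G$, and so do their second moments. By Skorokhod's representation we may therefore couple $G$ with $(\omega_j)_{j\ge2}$, for each $N$ and independently of $\omega_1$, so that $\mE|G_N(\varphi)-G(\varphi)|^2\to0$ for every basis vector $\varphi$. Both maps are contractions from $\mH$ to $L^2$, so the convergence holds uniformly on compact subsets of $\mH$. Since $e$ is bounded and continuous and $|\bar X^1|_1^*$ is tight,
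\begin{equation}\label{coup}
\max_k\mE|G_N(\bar e_k)-G(\bar e_k)|^2\to0 .
\end{equation}

Take continuous versions of the fields $x\mapsto G(e_{t_k}(x))$ and put
$$
v_k=N^{-1/2}G(e_{t_k}(x_k))+\la e_k,S_u\ra .
$$
For fixed $x'$, Kolmogorov's criterion, applied on unit cubes and summed over the cubes, shows that
$$
\sup_{x\ne x'}\frac{|G(e_{t_k}(x))-G(e_{t_k}(x'))|}{|x-x'|^{1/2}+|x-x'|}=O_m(1),
$$
uniformly in $x'$ and $k$. Apply this with $x'=\bar X^1_{t_k}$, which is independent of $G$. By \eqref{poc}, $G(e_{t_k}(x_k))-G(\bar e_k)=O_2(\delta^{1/2})$. Together with \eqref{eps} and \eqref{coup}, this gives
\begin{equation}\label{ev}
\sum_k\mE(\varepsilon_k-v_k)^2\le Cn\delta^4+C\frac nN\Big(\delta+\max_k\mE|G_N(\bar e_k)-G(\bar e_k)|^2\Big)\to0 .
\end{equation}

Let $\sG_t$ be generated by $G$, $(\omega_j)_{j\ge2}$, $\xi_1$ and $(W^1_s)_{s\le t}$. Then $W^1$ is a $(\sG_t)$-Brownian motion, and \eqref{zk} remains valid in this filtration. Rescale $[t_k,t_{k+1}]$ to $[0,1]$ and apply Lemma \ref{onestep} to $e^{-\varepsilon_k}z_k$. Its coefficients are $e^{-\varepsilon_k}M$ and $n^{-1/2}e^{-\varepsilon_k}c$. By \eqref{epsinc} and \eqref{Mc} we may take $\eta=Cn^{-5/6}$, and so
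$$
\mE\,\hel^2\big({\rm Law}(z_k\mid\sG_{t_k}),\,\cN(0,e^{2\varepsilon_k}{\rm Id})\big)\le Cn^{-3/2}.
$$
Also $\hel^2(\cN(0,e^{2a}{\rm Id}),\cN(0,e^{2a'}{\rm Id}))=1-\cosh(a-a')^{-d/2}\le d(a-a')^2/4$. By convexity and \eqref{ev},
$$
\sum_k\mE\,\hel^2\big({\rm Law}(z_k\mid G,x_0,\dots,x_k),\,\cN(0,e^{2v_k}{\rm Id})\big)\to0 .
$$
Let $R_u$ be the law of $(G,\mathbf x)$ under which $(G,x_0)$ keeps its law and $z_k$ is $\cN(0,e^{2v_k}{\rm Id})$ given $(G,x_0,\dots,x_k)$. Lemma \ref{chain} yields
\begin{equation}\label{tv}
\|{\rm Law}(G,\mathbf x)-R_u\|_{\rm TV}\to0 .
\end{equation}

{\bf Step 3.} We integrate out $G$ and prove \eqref{quad}.

Let $R$ be defined like $R_u$, but with $v_k$ replaced by $0$. It does not depend on $u$, and it makes $G$ and $\mathbf x$ independent. Put
$$
L=\frac{\dif R_u}{\dif R}=\exp\sum_k\Big\{\frac{|z_k|^2}2(1-e^{-2v_k})-dv_k\Big\},\qquad
\tilde L=\exp\sum_k\big\{v_k(|z_k|^2-d)-dv_k^2\big\}.
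$$
Then
$$
\log L-\log\tilde L=-\sum_kv_k^2(|z_k|^2-d)+O\Big(\sum_k|z_k|^2|v_k|^3e^{2|v_k|}\Big).
$$
Under $R$ and given $\mathbf x$, each $v_k$ is Gaussian with mean and standard deviation $O(n^{-1/2})$. The first sum is a sum of martingale differences under $R$. So both sums tend to zero in $L^1(R)$.

Next, $L$ is uniformly integrable under $R$. Indeed, by \eqref{eps} and \eqref{ev}, $\sum_kv_k^2$ is tight and $\max_k|v_k|\to0$ in probability under the true law. By \eqref{tv} the same holds under $R_u$. Under $R_u$ the vectors $\zeta_k=e^{-v_k}z_k$ are standard Gaussian given the past, and
$$
\log L=\frac12\sum_k(|\zeta_k|^2-d)(e^{2v_k}-1)+\frac d2\sum_k(e^{2v_k}-1-2v_k).
$$
This is tight by Lenglart's inequality. Since $\mE_R[L;L>a]=R_u(L>a)$, the claim follows.

Let $p_u=\mE_R[L\mid\mathbf x]$ and $\tilde p_u=\mE_R[\tilde L\mid\mathbf x]$. Given $\mathbf x$, we can write $v_k=\la\mathbf g,e_k\ra$, where $\mathbf g$ is a Gaussian vector in the span of the $e_k$. Its mean is the projection of $S_u$ and its covariance is $N^{-1}{\rm Id}$. Then $\log\tilde L=n\la\mathbf g,V_N\ra-\frac n2\la\mathbf g,Q_N\mathbf g\ra$. With $\Sigma=1+\frac nNQ_N$, the Gaussian integral gives
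\begin{equation}\label{gauss}
\begin{split}
\log\tilde p_u={}&-\frac12\log\det\Sigma+\frac{n^2}{2N}\la V_N,\Sigma^{-1}V_N\ra\\
&+n\la S_u,\Sigma^{-1}V_N\ra-\frac n2\la S_u,Q_N\Sigma^{-1}S_u\ra .
\end{split}
\end{equation}
Under $R$ we have $n\,\mE\|V_N\|^2\le C$ and ${\rm tr}\,Q_N\le C$. Therefore $\log\tilde p_u$ is tight, and so is
$$
\mE_R[\tilde L^2\mid\mathbf x]\le\exp\big(2n\la S_u,V_N\ra+2n^2N^{-1}\|V_N\|^2\big).
$$
For $a>0$,
$$
|p_u-\tilde p_u|\le\mE_R\big[\,|L\wedge a-\tilde L\wedge a|+L1_{\{L>a\}}+a^{-1}\tilde L^2\ \big|\ \mathbf x\big].
$$
Let $N\to\infty$ and then $a\to\infty$. We find that $p_u-\tilde p_u\to0$, and hence $p_u/\tilde p_u\to1$, in $R$-probability.

By \eqref{tv}, $\Pone_{\theta_N+u}$ is within $o(1)$ in total variation of the law with density $p_u$ with respect to the $\mathbf x$-marginal of $R$. As $p_u$ is uniformly integrable and $\log p_u$ is tight, $\Pone_{\theta_N+u}$ and this marginal are mutually contiguous. Apply this with $u=h_N/r_N$ and with $u=0$. We obtain the asserted contiguity, and the left side of \eqref{quad} equals $\log(\tilde p_u/\tilde p_0)+o_\mP(1)$. Since $n\Sigma^{-1}=r_N^2T_N^{-1}$, \eqref{quad} follows from \eqref{gauss}.

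{\bf Step 4.} We prove \eqref{mn} for $\rho<1$.

Fix $h$ and take $u=h/r_N$. By \eqref{poc}, $X^1\to\bar X^\theta(\omega_1)$ uniformly in probability, so $Q_N\to Q^\theta$ in operator norm in probability. Thus $J_N(\theta_N)\Rightarrow J_\rho(\theta)$ under $\Pone_{\theta_N+h/r_N}$ for every $h$. By contiguity and \eqref{quad}, $Z_N(\theta_N)$ is tight. Let $(Z,J)$ be a subsequential limit of the pair under $\Pone_{\theta_N}$. Le Cam's third lemma gives
$$
\mE\big[\phi(J)\exp(h\cdot Z-\tfrac12h^\top Jh)\big]=\mE\phi(J)
$$
for all $h$ and all bounded continuous $\phi$. Hence $Z$ is $\cN(0,J)$ given $J$.

{\bf Step 5.} We treat the case $\rho=1$.

Take $u=0$, so that $\delta=N^{-1/2}$. Now let $\zeta_k=\sqrt n(W'_{t_{k+1}}-W'_{t_k})$. By \eqref{zk}, $z_k=e^{\varepsilon_k}\zeta_k+O_4(n^{-1/2})$, and therefore
$$
|z_k|^2-d=e^{2\varepsilon_k}(|\zeta_k|^2-d)+d(e^{2\varepsilon_k}-1)+O_2(n^{-1/2}).
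$$
The first terms are martingale differences, so they contribute $O_2(n^{-1/2})$ to $V_N$. For the second terms use \eqref{eps} and $\|e_k-\bar e_k\|=O_2(N^{-1/2})$. With
$$
\bar V=\frac{2d}n\sum_kG_N(\bar e_k)\bar e_k,\qquad \bar Q=\frac{2d}n\sum_k\bar e_k\otimes\bar e_k,
$$
we get
$$
\|\sqrt NV_N-\bar V\|=O_1(\alpha_N^4),\qquad \|Q_N-\bar Q\|=O_1(\alpha_N^4),\qquad \|\bar V\|=O_1(1).
$$
Observe that $\la\varphi,\bar V\ra=G_N(\bar Q\varphi)$. By the resolvent identity,
$$
\sqrt N\la S,T_N^{-1}V_N\ra=G_N(S)-G_N\big(\alpha_N(\alpha_N+\bar Q)^{-1}S\big)+O_\mP(\alpha_N^2).
$$
For fixed $\alpha>0$ and large $N$,
$$
\|\alpha_N(\alpha_N+\bar Q)^{-1}S\|\le\|\alpha(\alpha+\bar Q)^{-1}S\|\longrightarrow\|\alpha(\alpha+Q^\theta)^{-1}S^\theta\|\quad\text{in probability}.
$$
By Theorem \ref{rigid} and the assumption $S^\theta\in\cM^\theta$, the score $S^\theta$ is almost surely orthogonal to $\ker Q^\theta$. So the last norm tends to zero as $\alpha\downarrow0$, and the first norm tends to zero in probability. The same is true with $Q_N$ in place of $\bar Q$. Since $\bar Q$ is independent of $G_N$ and $r_N/\sqrt N\to1$, we conclude that
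$$
Z_N(\theta_N)=G_N(S^{\theta_N})+o_\mP(1),\qquad J_N(\theta_N)=I(\theta)+o_\mP(1).
$$
This gives \eqref{mn}.

By \eqref{lan}, $\Lambda_N$ is uniformly integrable and $\Lambda_N-\Lambda_N'\to0$ in probability, where $\Lambda_N'=\exp(h_N\cdot Z_N-\frac12h_N^\top J_Nh_N)$ is a function of $\mathbf x$. The left side of \eqref{suff} is at most $2\mE|\Lambda_N-\Lambda'_N\wedge a|$, which tends to zero as $N\to\infty$ and then $a\to\infty$. This proves \eqref{suff}. As $\mE[\Lambda_N\mid\mathbf x]$ is the likelihood ratio of the data, \eqref{quad} follows. Contiguity is inherited from the complete system.
\end{proof}

\section{The efficient estimation and the asymptotic equivalence}\label{secest}

This section constructs the estimator and then compares one particle with the whole system.

Let $\Theta\subset\mR^p$ be compact and convex with nonempty interior. Assume:

\begin{enumerate}
\item[$(\mathbf H_3)$] The map $\theta\mapsto(\mu_t^\theta)_{t\le1}$ is one-to-one on $\Theta$. For each $\theta\in\Theta$ and $h\ne0$ there are $t$ and $f\in C_b^2$ with $h\cdot\nabla_\theta\,\mu_t^\theta(f)\ne0$.
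\end{enumerate}
By Theorem \ref{linear}(ii), the second condition says that $S_h\notin\cM^\perp$ for $h\ne0$. So $I(\theta)$ is positive definite, and by Theorem \ref{rigid} every $J_\rho(\theta)$ is almost surely positive definite.

Let $\tilde\theta_N$ be a measurable minimizer over $\vartheta\in\Theta$ of
$$
\sum_k\Big(\frac nd|x_{k+1}-x_k|^2-\sigma^2(x_k,\mu^\vartheta_{t_k})\Big)^2 ,
$$
and let $\theta_N^*$ be a point of the lattice $r_N^{-1}\mathbb Z^p$ nearest to $\tilde\theta_N$. Following Le Cam's one-step method \cite{ly}, set
$$
\hat\theta_N=\theta_N^*+r_N^{-1}J_N(\theta_N^*)^{-1}Z_N(\theta_N^*),
$$
with $\hat\theta_N=\theta_N^*$ if the matrix is singular.

\begin{theorem}\label{est}{\rm(Rate and efficiency)}
Suppose that $(\mathbf H_1)$--$(\mathbf H_3)$ hold.

{\rm(i)} For every sequence $n_N\to\infty$,
$$
\lim_{a\to\infty}\limsup_{N\to\infty}\sup_{\theta\in\Theta}\Pone_\theta\big(r_N|\tilde\theta_N-\theta|>a\big)=0 .
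$$

{\rm(ii)} Let $\rho_N\to\rho$, and let $\theta_N\to\theta$ in $\Theta$. If $\rho=1$, suppose that $S^\theta\in\cM^\theta$. Then $r_N(\hat\theta_N-\theta_N)\Rightarrow J_\rho(\theta)^{-1/2}\zeta$ under $\Pone_{\theta_N}$, with $\zeta$ as in \eqref{mn}.
\end{theorem}

\begin{proof}
{\bf Step 1.} We prove (i).

By compactness it suffices to consider true values $\theta_N\to\theta$. Put $D_k(\vartheta)=\sigma^2(x_k,\mu_{t_k}^\vartheta)-\sigma^2(x_k,\mu_{t_k}^{\theta_N})$. By Theorem \ref{linear}(ii),
$$
\nabla D_k(\vartheta)=2\sigma^2(x_k,\mu^\vartheta_{t_k})\la e^\vartheta_{t_k}(x_k),S^\vartheta\ra,
$$
which is bounded and Lipschitz in $\vartheta$. By \eqref{poc},
$$
\frac nd|x_{k+1}-x_k|^2=\sigma^2(x_k,\mu_{t_k}^{\theta_N})+\eta_k+O_2(1/r_N),
$$
where the $\eta_k=\sigma^2(x_k,\mu^N_{t_k})(\frac nd|W^1_{t_{k+1}}-W^1_{t_k}|^2-1)$ are martingale differences with bounded moments. Burkholder's inequality and Kolmogorov's criterion give
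$$
\sup_{\vartheta\in\Theta}\Big|\frac1n\sum_k\eta_k\nabla D_k(\vartheta)\Big|=O_\mP(n^{-1/2}).
$$
Comparing the contrast at $\tilde\theta_N$ and at $\theta_N$, we obtain
$$
c_N|\tilde\theta_N-\theta_N|^2\le\frac1n\sum_kD_k(\tilde\theta_N)^2\le O_\mP(1/r_N)\,|\tilde\theta_N-\theta_N|,
$$
where $c_N=\inf_{\vartheta\in\Theta\setminus\{\theta_N\}}n^{-1}\sum_kD_k(\vartheta)^2/|\vartheta-\theta_N|^2$.

It remains to show that $1/c_N$ is tight. Every subsequence has a further subsequence along which $X^1\to\bar X^\theta(\omega_1)$ uniformly, almost surely. It suffices to show that $\liminf c_N>0$ along it, at every outcome where this convergence and Theorem \ref{rigid} hold. Otherwise, passing to a subsequence again, the ratio in $c_N$ tends to zero at points $\vartheta_N\to\vartheta$ with $(\vartheta_N-\theta_N)/|\vartheta_N-\theta_N|\to h$. If $\vartheta\ne\theta$, the coefficients $\sigma(\cdot,\mu_t^\vartheta)$ and $\sigma(\cdot,\mu_t^\theta)$ agree along the limit path. If $\vartheta=\theta$, then $Q^\theta S^\theta_h=0$. Both conclusions contradict Theorem \ref{rigid} and $(\mathbf H_3)$.

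{\bf Step 2.} We prove (ii).

Let $\vartheta_N=\theta_N+u_N/r_N$ with $(u_N)$ bounded and deterministic. The log-likelihood ratio of $\vartheta_N+h/r_N$ against $\vartheta_N$ can be expanded by \eqref{quad} at $\vartheta_N$. It is also the difference of two expansions at $\theta_N$. Comparing the results for finitely many $h$, and using contiguity, gives
$$
J_N(\vartheta_N)=J_N(\theta_N)+o_\mP(1),\qquad Z_N(\vartheta_N)=Z_N(\theta_N)-J_N(\theta_N)u_N+o_\mP(1).
$$
The number of lattice points within $a/r_N$ of $\theta_N$ is bounded in $N$. By (i), these relations therefore also hold for $\vartheta_N=\theta_N^*$. Hence $r_N(\hat\theta_N-\theta_N)=J_N(\theta_N)^{-1}Z_N(\theta_N)+o_\mP(1)$, and \eqref{mn} completes the proof.
\end{proof}

The limit in (ii) is optimal at interior points $\theta$. Indeed, by the local asymptotic minimax theorem \cite{je}, \cite[Chapter 6]{ly}, relations \eqref{quad} and \eqref{mn} imply
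$$
\lim_{a\to\infty}\liminf_{N\to\infty}\sup_{|h|\le a}\mE_{\theta+h/r_N}\,l\big(r_N(\check\theta_N-\theta)-h\big)\ge\mE\,l\big(J_\rho(\theta)^{-1/2}\zeta\big)
$$
for all estimators $\check\theta_N$ and all bounded, continuous, symmetric losses $l\ge0$ with convex sublevel sets. For $\rho=1$ this bound holds even if $S\notin\cM$, because by \eqref{lan} it holds for estimators that use the whole system. So the rate $r_N\asymp\sqrt{\min(n,N)}$ in (i) is optimal in every regime.

The data are a function of the complete system. The Le Cam distance between the two experiments is therefore
$$
\Delta(N,n)=\inf_{\mathcal K}\sup_{\theta\in\Theta}\big\|\Pone_\theta\mathcal K-\Pall_\theta\big\|_{\rm TV},
$$
where $\mathcal K$ runs over the Markov kernels from $(\mR^d)^{n+1}$ to $(C^d)^N$.

\begin{theorem}\label{equiv}{\rm(The asymptotic equivalence)}
Suppose that $(\mathbf H_1)$--$(\mathbf H_3)$ hold, and let $n=n_N\to\infty$.

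{\rm(i)} If $\Delta(N,n)\to0$, then $n/N\to\infty$.

{\rm(ii)} If $S^\theta\in\cM^\theta$ for all $\theta\in\Theta$ and $n/N\to\infty$, then $\Delta(N,n)\to0$.

{\rm(iii)} If $S^\theta\notin\cM^\theta$ for some $\theta\in\Theta$, then there is a sequence with $n/N\to\infty$ and $\liminf_N\Delta(N,n)>0$.

In particular, suppose that the drift has no memory, and that either $d=1$ or the fields $v_h(t,\cdot)$ of Theorem \ref{grad} are gradients for all $\theta\in\Theta$. Then
$$
\Delta(N,n)\to0\quad\Longleftrightarrow\quad n/N\to\infty .
$$
\end{theorem}

\begin{proof}
{\bf Step 1.} We prove (ii).

Let $\mathcal K(\mathbf x,\cdot)=\Pall_{\theta_N^*(\mathbf x)}(\cdot\mid\mathbf x)$. That is, we complete the system conditionally on the data, using the estimated parameter. By compactness it suffices to consider $\theta_N\to\theta$ in $\Theta$. For $a>0$,
\begin{align*}
\|\Pone_{\theta_N}\mathcal K-\Pall_{\theta_N}\|_{\rm TV}\le{}&\Pone_{\theta_N}\big(r_N|\theta_N^*-\theta_N|>a\big)\\
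&+\sum_\vartheta\int\big\|\Pall_{\vartheta}(\cdot\mid\mathbf x)-\Pall_{\theta_N}(\cdot\mid\mathbf x)\big\|_{\rm TV}\,\Pone_{\theta_N}(\dif\mathbf x),
\end{align*}
where the sum is over the boundedly many lattice points within $a/r_N$ of $\theta_N$. With $\Lambda=\dif\Pall_{\theta_N}/\dif\Pall_\vartheta$, the term for $\vartheta$ equals $\frac12\mE_\vartheta|\Lambda-\mE_\vartheta[\Lambda\mid\mathbf x]|$. It tends to zero by \eqref{suff}, applied with these lattice points as base points. Now let $a\to\infty$ and use Theorem \ref{est}(i).

{\bf Step 2.} We prove (i) and (iii).

Suppose that $\rho_N\to\rho<1$ along a subsequence. Take $\theta\in\Theta$ and $0\ne h\in\Theta-\theta$, and put $\theta'=\theta+h/\sqrt N\in\Theta$. Markov kernels do not decrease the affinity $1-\hel^2$. Hence
$$
1-\hel^2(\Pone_\theta,\Pone_{\theta'})\le1-\hel^2(\Pall_\theta,\Pall_{\theta'})+2\sqrt{2\Delta(N,n)} .
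$$
An affinity is the mean of the square root of a likelihood ratio, and such square roots are bounded in $L^2$. So we may pass to the limit, using \eqref{lan} on the right and Theorem \ref{lamn} with $h_N=\sqrt{\rho_N}\,h$ on the left. Along the subsequence,
\begin{equation}\label{gap}
2\liminf_N\sqrt{2\Delta(N,n)}\ge\mE\exp\big(-\tfrac18\rho\,h^\top J_\rho(\theta)h\big)-\exp\big(-\tfrac18\|S_h\|^2\big).
\end{equation}
The operator $\rho Q(1-\rho+\rho Q)^{-1}$ has norm less than $1$, and $S_h\ne0$. The right side of \eqref{gap} is therefore positive, which proves (i).

This operator also vanishes on $\cM^\perp$. So $\rho\,h^\top J_\rho h\le\|\Pi S_h\|^2$, where $\Pi$ is the orthogonal projection onto $\cM$. In case (iii), since $\Theta-\theta$ spans $\mR^p$, we can choose $h$ with $\|\Pi S_h\|<\|S_h\|$. Then \eqref{gap} gives a constant $c>0$ such that $\liminf_N\Delta(N,jN)>c$ for every integer $j\ge1$. Choose increasing integers $N_j$ with $\Delta(N,jN)>c$ for $N\ge N_j$, and set $n=jN$ for $N_j\le N<N_{j+1}$. This proves (iii).

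The last assertion follows from (i), (ii) and Theorem \ref{grad}.
\end{proof}

\section{An example}\label{secex}

We close with a bounded analogue of the example in \cite[Section 5]{lq}, in which crowding reduces the noise.

Let $d=1$, let $\Theta\subset\mR^2$ be a closed rectangle with nonempty interior, and consider
\begin{equation}\label{ex}
\begin{split}
\dif X_t^i={}&\Big(\theta_1\tanh X_t^i+\frac{\theta_2}N\sum_{j=1}^N\tanh X_t^j\Big)\dif t\\
&+\exp\Big(-\frac1N\sum_{j=1}^Ne^{-(X_t^i-X_t^j)^2}\Big)\dif W_t^i,\qquad X_0^i=x_0\ne0 .
\end{split}
\end{equation}
After a cut-off in $\theta$ outside a neighbourhood of $\Theta$, conditions $(\mathbf H_1)$ and $(\mathbf H_2)$ hold, and $S\in\cM$ by Theorem \ref{grad}. With $m_t=\mE\tanh\bar X_t$,
$$
h^\top I(\theta)h=\int_0^1\mE\,\frac{(h_1\tanh\bar X_t+h_2m_t)^2}{\bar\sigma^2(t,\bar X_t)}\,\dif t .
$$
If this vanishes, then $h_1=0$, because $\tanh\bar X_t$ has nonzero quadratic variation and $m_t$ is Lipschitz. Then $h_2=0$, because $m_0\ne0$. So $I(\theta)$ is positive definite, and since $S\in\cM$, the second part of $(\mathbf H_3)$ holds. If $\mu^\theta=\mu^\vartheta$, subtracting the two Fokker-Planck equations shows that the two drifts agree $\mu_t$-almost everywhere. This means that $h^\top I(\theta)h=0$ for $h=\vartheta-\theta$, so the first part holds too.

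Consequently, if $n/N\to\infty$, for instance if $n=\lceil N\log N\rceil$, the estimator computed from the first particle alone satisfies
$$
\sqrt N(\hat\theta_N-\theta)\Longrightarrow\cN(0,I(\theta)^{-1}).
$$
This is the efficiency bound for the continuous observation of all $N$ particles. If $n/N\to\lambda\in(0,\infty)$, the rate is still $\sqrt N$, but $I(\theta)$ is replaced by the strictly smaller random matrix $\la S,\lambda Q(1+\lambda Q)^{-1}S\ra$. If $n/N\to0$, the rate is $\sqrt n$ and the information is
$$
2\int_0^1\big(\nabla_\theta\log\sigma(x,\mu_t^\theta)\big)^{\otimes2}\Big|_{x=\bar X_t}\dif t .
$$
If the noise coefficient in \eqref{ex} is replaced by a constant, no estimator based on one particle is consistent, however large $n$ is.

\end{document}
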